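# On Polynomial-Time Learning with Networked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked data each example is a pair of objects, and examples may overlap. Empirical risk minimization (ERM) attains fast rates on such data with no condition on the label noise, but these guarantees ignore computation. We ask what a polynomial-time learner can attain, and find that the answer depends on the *degree* of the data graph. We give a reduction that turns any efficient noise-free learner for rankings, clusterings or low-rank metrics into an efficient learner that approaches the Bayes risk under arbitrary noise, whenever the class contains a Bayes rule. For linear ranking in $\mathbb R^p$ on any $D$-regular graph, the excess risk is $\widetilde O(p/\sqrt D)$ for every feature distribution. Assuming that Learning with Errors is subexponentially hard, the exponent $1/2$ is optimal for any polynomial number of objects. Hence the known $1/n$ rate on complete graphs cannot be attained efficiently, while overlapping examples make tractable a problem that is intractable from independent examples.

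## 1 Introduction

*"In the multitude of counsellors there is safety,"* says the Book of Proverbs. An object that has been compared with many others has such a multitude: each comparison may be almost worthless, yet together they say a great deal about it. Data of this kind arise in ranking, link prediction and metric learning. They are described by a data graph $G$ whose $n$ vertices carry i.i.d. features and whose $m$ edges carry labels.

Much is known about the statistics of this model. For complete graphs, Clémençon, Lugosi and Vayatis (2008) prove fast rates under mild noise conditions. Papa, Bellet and Clémençon (2016) show that no noise condition is needed: if a VC class contains a Bayes rule, ERM has excess risk $O(\log(n)/n)$. Wang, Wang, Liu and Pu (2018) extend these *universal* bounds to general graphs by weighting the edges, and they compute nearly optimal weights in polynomial time.

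After the weights have been computed, one still has to minimize a weighted 0–1 loss, which is NP-hard already for linear rules. This leaves open whether an efficient learner can attain the universal rates, or any universal rate at all. The usual remedy of a convex surrogate loss can be inconsistent for ranking (Duchi, Mackey and Jordan 2010).

In this paper we

- prove universal risk bounds for a polynomial-time learner, which
  - apply to every graph containing a subgraph of large minimum degree;
  - need no margin condition, link function or stochastic transitivity;
  - use the hypothesis set only through a black-box learner for *noise-free* data;
- prove, under a standard cryptographic assumption, that for linear ranking the exponent of the degree in these bounds is optimal.

**Table 1.** Excess risk of linear ranking when some linear ranker is a Bayes rule, up to logarithms and factors polynomial in the dimension. The lower bounds in the last column are conditional.

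| Data graph | ERM, no time limit | Polynomial time (*this paper*) |
|---|---|---|
| $m$ independent pairs | $m^{-1/2}$ (classical) | no polynomial rate |
| Complete | $n^{-1}$ (Papa et al. 2016) | $n^{-1/2}$, optimal exponent |
| $D$-regular | $(nD)^{-1/2}$ (Wang et al. 2018) | $D^{-1/2}$, optimal exponent |

## 2 Intuitions

We begin with the closest earlier algorithms. Braverman and Mossel (2008) sort from noisy comparisons. Hopkins, Kane, Lovett and Mahajan (2020) use such sorting to extract a clean sample and pass it to a linear program. Their learner chooses its own queries, and it assumes Massart or Tsybakov-type noise, which guarantees that comparisons of well-separated objects are informative. Chatterjee (2015) and Shah et al. (2017) estimate comparison probabilities spectrally, assuming that the probabilities themselves are monotone. Carpentier and Verzelen (2025) discuss computational barriers for ranking without features.

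In our setting the graph is given, and the labels may be pure noise on an arbitrary unknown set of pairs. Three observations explain our results.

**Only the signs are structured.** Let $\theta$ be the matrix of conditional label means. Its magnitudes are arbitrary, so its entries cannot be estimated. Its sign pattern $r^*$, however, is close to a matrix of low rank. For orders, a property of this kind was exploited in online learning by Hazan, Kale and Shalev-Shwartz (2012). Any matrix $w$ that is close to $\theta$ in spectral norm therefore satisfies $\langle w,r^*\rangle\approx\langle\theta,r^*\rangle=\|\theta\|_1$.

**Light weights are clean.** Among all matrices that are spectrally close to the labels, choose $w$ with the least $\ell_1$ norm, in the manner of the Dantzig selector (Candès and Tao 2007). Since $\theta$ is a competitor,
$$\|w\|_1\le\|\theta\|_1\approx\langle w,r^*\rangle .$$
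So almost all the weight of $w$ lies on edges where its sign is the Bayes label. We obtain a nearly noise-free weighted sample without estimating $\theta$.

**Weak labels can be simulated.** If an object has $D$ labels, each with bias well below $D^{-1/2}$, then all of them can be generated from one noisy bit. A learner that can use such weak signals can solve a hard problem with independent examples.

## 3 Preliminaries

### 3.1 Problem Statement

Let $G$ be a simple graph on $n$ vertices, with a fixed orientation of each edge. The features $X_1,\dots,X_n\in\mathcal X$ are i.i.d. with unknown law $P_{\mathcal X}$. Given the features, the labels $Y_{i,j}\in\{-1,1\}$ of the edges $(i,j)$ are independent with means $\theta(X_i,X_j)$. Here $\theta:\mathcal X^2\to[-1,1]$ is an arbitrary measurable function.

A classifier $h:\mathcal X^2\to\{-1,1\}$ has risk $L(h)$, its probability of error on a pair of fresh objects. With $L^*$ the Bayes risk, its excess risk is
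$$\Lambda(h)=L(h)-L^*=\mathbb E\big[\,|\theta|\,\mathbf 1\{h\theta<0\}\big],$$
where $h$ and $\theta$ are evaluated at two independent draws from $P_{\mathcal X}$. We put $\operatorname{sgn}0=1$. Features have bounded bit length, and running times are measured in the length of the input.

**Definition 1 (degeneracy).** The degeneracy $D$ of $G$ is the largest minimum degree of a subgraph of $G$.

The degeneracy is at least half the average degree, and it equals the degree for a regular graph. A subgraph attaining it is found by repeatedly deleting a vertex of least degree. Our learner uses only this subgraph. In the upper bounds, $E$ denotes its edge set, $m=|E|$, and $\deg$ is the degree within it. If it has $n'$ vertices, then $m\ge n'D/2$ and every degree is less than $n'$. Hence
$$m\ge D^2/2,\qquad D\le\deg(i)\le 2m/D. \tag{1}$$

We access the hypothesis set $R$ through a learner for clean data.

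**Assumption 1 (noise-free learner).** A randomized polynomial-time algorithm $\mathcal A$ maps every sequence of labeled pairs to a classifier that can be evaluated in polynomial time. There is $d\ge1$ with the following property. For every $r\in R$, every distribution $Q$ on $\mathcal X^2$ and every $N\le D$, given $N$ independent pairs from $Q$ labeled by $r$, the output $h$ satisfies $Q[h\ne r]\le d/N$ with probability at least $1/2$.

The output need not belong to $R$. By boosting, any efficient distribution-free PAC learner gives a value of $d$ that is polynomial in the size parameters of the class and in $\log D$ (Schapire 1990).

### 3.2 Weighted ERM with Signed Weights

We identify a function on $\mathcal X^2$ with the vector of its values on $E$. For $a,b\in\mathbb R^E$ we use the normalized quantities
$$\langle a,b\rangle=\frac1m\sum_{e\in E}a_eb_e,\qquad \|a\|_1=\frac1m\sum_{e\in E}|a_e|,\qquad \|a\|_2^2=\langle a,a\rangle .$$
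A vector $w\in[-1,1]^E$ gives edge $e$ the weight $|w_e|$ and the new label $\operatorname{sgn}w_e$. The weighted empirical risk is
$$L_w(h)=\frac1m\sum_{e\in E}|w_e|\,\mathbf 1\{h_e\neq\operatorname{sgn}w_e\}=\frac{\|w\|_1-\langle w,h\rangle}{2}. \tag{2}$$
In particular, $\mathbb E L_\theta(h)=\Lambda(h)$ for every fixed $h$.

**Definition 2 (spectral norm).** For $a\in\mathbb R^E$, let $\|a\|_{\rm sp}$ be the operator norm of the matrix whose $(i,j)$ entry is $a_{i,j}/\sqrt{\deg(i)\deg(j)}$ if $(i,j)\in E$, and $0$ otherwise.

The Cauchy–Schwarz inequality over the edges gives $\|a\|_{\rm sp}\le\|a\|_\infty$.

## 4 Universal Risk Bounds

### 4.1 Covering Numbers

We measure how many essentially different objects a *single* hypothesis distinguishes. For $r\in R$, define the pseudometric
$$\rho_r(x,x')=P_{\mathcal X}\big[r(x,X)\ne r(x',X)\big].$$

**Assumption 2.** There are $K\ge1$ and $\beta\ge0$ such that, for every $r\in R$ and $\epsilon\in(0,1]$, the space $\mathcal X$ is covered by at most $K\epsilon^{-\beta}$ closed $\rho_r$-balls of radius $\epsilon$.

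The cover may depend on $r$, and the learner never needs to find it. In the following examples the assumption holds for every $P_{\mathcal X}$, with constants that do not depend on the dimension of the features.

**Example 1 (ranking).** Let $r(x,x')=\operatorname{sgn}(s(x)-s(x'))$ for any scoring function $s$. The sets $A_x=\{x':r(x,x')=1\}$ are nested, so $\rho_r(x,x')=|P_{\mathcal X}(A_x)-P_{\mathcal X}(A_{x'})|$. Thus $K=2$ and $\beta=1$. For *linear rankers*, $s(x)=v\cdot x$ on $\mathbb R^p$, linear programming finds a consistent hypothesis. The VC bound (Blumer et al. 1989) then gives $d=O(p\log D)$.

**Example 2 (clustering).** Let $r(x,x')=1$ exactly when $x$ and $x'$ lie in the same part of a partition. Use one ball for each part of mass greater than $\epsilon/2$, and one for all remaining points. Thus $K=3$ and $\beta=1$, whatever the number of parts.

**Example 3 (low-rank links and metrics).** Let $r(x,x')$ be $\operatorname{sgn}(x^\top Mx'-b)$ or $\operatorname{sgn}(b-|M(x-x')|^2)$ on $\mathbb R^p$, where $M$ has rank at most $k$. The sets $A_x$ are preimages of halfspaces or balls under one linear map into $\mathbb R^k$, so they have VC dimension at most $k+1$. The packing bound of Haussler (1995) gives $\beta=k+1$ and $K=e(k+2)(2e)^{k+1}$. Linear programming over all quadratic polynomials in $(x,x')$ gives $d=O(p^2\log D)$.

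### 4.2 Risk Bounds

Fix $\delta\in(0,1/2]$ and put
$$\ell=\log(n/\delta),\qquad \sigma=10\sqrt{\ell/D},\qquad
\psi_\beta(\sigma)=\begin{cases}\sigma,&\beta<1,\\ \sigma\log(1/\sigma),&\beta=1,\\ \sigma^{2/(1+\beta)},&\beta>1.\end{cases}$$
We assume $D\ge400\ell$, so that $\sigma\le1/2$. The proofs use only $10\sqrt{\ell/D}\le\sigma\le1/2$, so $\sigma$ may be rounded up to a rational number.

**Theorem 1 (risk bounds).** *Under Assumptions 1 and 2, Algorithm 1 below runs in polynomial time. For every $\theta$, with probability at least $1-\delta$, its output $h$ satisfies*
$$L(h)-L^*\le Cd\Big(\inf_{r\in R}L(r)-L^*\Big)+C_\beta\,d\sqrt K\,\psi_\beta(\sigma),$$
*where $C$ is an absolute constant and $C_\beta$ depends only on $\beta$. The algorithm needs no knowledge of $d$, $K$ or $\beta$.*

**Corollary 1.** *Suppose that $R$ contains a Bayes rule. For every feature distribution and every noise, the following excess risks are attained in polynomial time, where $\widetilde O$ hides powers of $\ell$:*

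1. *$\widetilde O(p/\sqrt D)$ for linear ranking in $\mathbb R^p$;*
2. *$\widetilde O(d/\sqrt D)$ for any class of rankings or clusterings satisfying Assumption 1;*
3. *$\widetilde O(p^2D^{-1/(k+2)})$ for links or metrics of fixed rank $k$.*

**Remark.** The factor $d$ multiplies only the approximation error $\inf_R L-L^*$. The classical subsampling argument of Kearns and Li (1993), applied to the raw labels, puts such a factor in front of the whole error $\inf_R L$. That bound is vacuous once $L^*$ exceeds $1/d$.

The proof rests on two lemmas. The first says that a hypothesis barely correlates with any vector of small spectral norm. It is proved in Appendix B.

**Lemma 1 (spectral approximation).** *Fix $r\in R$. With probability at least $1-\delta/8$, every $a\in\mathbb R^E$ with $\|a\|_\infty\le2$ and $\|a\|_{\rm sp}\le2\sigma$ satisfies*
$$|\langle a,r\rangle|\le\omega:=C'_\beta\sqrt K\,\psi_\beta(\sigma),$$
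*where $C'_\beta$ depends only on $\beta$.*

The second lists what the algorithm delivers. It is proved in Section 5.

**Lemma 2 (weights and classifier).** *Algorithm 1 runs in polynomial time. Fix $r\in R$. With probability at least $1-\delta/2$, its final weights $w\in[-1,1]^E$ and its output $h$ satisfy*

- *(a) $\|w-\theta\|_{\rm sp}\le2\sigma$ and $\|w\|_1\le\|\theta\|_1+2\sigma$;*
- *(b) $L_w(h)\le5d\max(L_w(r),\sigma)$;*
- *(c) $|\langle w-\theta,h\rangle|\le3\sigma$;*
- *(d) $\Lambda(h)\le4L_\theta(h)+2\sigma$.*

*Proof of Theorem 1.* Choose $r\in R$ with $\Lambda(r)\le\inf_R\Lambda+\sigma$. By Lemma 5(i) in Appendix A with $s=3\ell$, we have $L_\theta(r)\le2\Lambda(r)+\sigma$ with probability at least $1-\delta/8$. Assume this event and the events of Lemmas 1 and 2.

By (a) and Lemma 1, $|\langle w-\theta,r\rangle|\le\omega$. Hence (2) and (a) give
$$L_w(r)\le\frac{\|\theta\|_1+2\sigma-\langle\theta,r\rangle+\omega}{2}=L_\theta(r)+\sigma+\frac\omega2=:\kappa .$$
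By (b), $L_w(h)\le5d\kappa$. Using (c), then (2), then $\|w\|_1\ge\langle w,r\rangle$, we obtain
$$\langle\theta,h\rangle\ge\|w\|_1-2L_w(h)-3\sigma\ge\langle\theta,r\rangle-\omega-10d\kappa-3\sigma .$$
Therefore
$$L_\theta(h)\le L_\theta(r)+\omega/2+5d\kappa+3\sigma/2\le7d\kappa .$$
Now (d) gives $\Lambda(h)\le28d\kappa+2\sigma$. Since $\kappa\le2\inf_R\Lambda+4\sigma+\omega/2$, the theorem follows. ∎

## 5 Weighting Vector Optimization

### 5.1 Optimization Problem

For a finite set $H$ of classifiers, consider the program
$$\begin{aligned}
\min_{w\in[-1,1]^E}\quad&\Phi(w)=\|w\|_1+\sigma\|w\|_2^2\\
\text{s.t.}\quad&\|w-Y\|_{\rm sp}\le\sigma,\\
&|\langle w-Y,h\rangle|\le\sigma\quad\text{for all }h\in H.
\end{aligned}\tag{3}$$
The spectral constraint controls the members of $R$. The outputs of $\mathcal A$ need not satisfy Assumption 2, so we add a constraint for each output that the weights misjudge. The quadratic term limits how often this can happen. This kind of iteration is familiar from boosting proofs of regularity lemmas (Trevisan, Tulsiani and Vadhan 2009).

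Program (3) can be written as a semidefinite program. Its feasible set contains $\{w\in[-1,1]^E:\|w-Y\|_\infty\le\sigma\}$, a cube of side $\sigma$. The ellipsoid method therefore finds a feasible point within $\sigma^3/4$ of the optimal value in polynomial time (Grötschel, Lovász and Schrijver 1988).

### 5.2 A Polynomial-time Algorithm

Put $N_0=\lfloor1/\sigma\rfloor$, $J=\lceil20\ell\rceil$ and $T=\lceil6/\sigma^3\rceil$. Since $1/\sigma\le\sqrt D/10$, we have $N_0\le D/8$ and $T\le n^2$.

> **Algorithm 1.** Start with $H=\emptyset$. In round $t=1,2,\dots$:
>
> 1. Find a feasible point $w$ of (3) within $\sigma^3/4$ of the optimal value.
> 2. For each $N=1,\dots,N_0$ and $j=1,\dots,J$, draw $N$ edges independently with probabilities proportional to $|w_e|$ (uniformly if $w=0$). Label them by $\operatorname{sgn}w_e$, and run $\mathcal A$ on them with the random seed $\xi_{t,j}$.
> 3. Among the resulting classifiers, let $h$ minimize $L_w$.
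> 4. If $|\langle w-Y,h\rangle|\le2\sigma$, return $h$. Otherwise add $h$ to $H$.

The seeds $\xi_{t,j}$, for $t\le T$ and $j\le J$, are independent and drawn in advance. Steps 2 and 3 are the subsampling device of Kearns and Li (1993).

Call a classifier a *candidate* if it is the output of $\mathcal A$, with one of these seeds, on a sequence of at most $N_0$ edges with arbitrary labels. The next lemma is proved in Appendix B by a sample compression argument (Littlestone and Warmuth 1986).

**Lemma 3 (uniform bounds).** *With probability at least $1-3\delta/8$, we have $\|Y-\theta\|_{\rm sp}\le\sigma$, and every candidate $h$ satisfies*
$$|\langle Y-\theta,h\rangle|\le\sigma\qquad\text{and}\qquad\Lambda(h)\le4L_\theta(h)+2\sigma .$$

*Proof of Lemma 2.* We first bound the number of rounds. Let $w_t^*$ be the exact minimizer of (3) in round $t$, and let $w_t,h_t$ be the quantities computed in that round. By strong convexity, every $w$ that is feasible in round $t$ satisfies
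$$\Phi(w)\ge\Phi(w_t^*)+\sigma\|w-w_t^*\|_2^2. \tag{4}$$
In particular, $\|w_t-w_t^*\|_2\le\sigma/2$.

Suppose that round $t$ does not stop. Then $|\langle w_t-Y,h_t\rangle|>2\sigma$, while $|\langle w_{t+1}^*-Y,h_t\rangle|\le\sigma$. As $\|h_t\|_2=1$, we get $\|w_{t+1}^*-w_t\|_2>\sigma$, and so $\|w_{t+1}^*-w_t^*\|_2>\sigma/2$. By (4), the optimal value grows by more than $\sigma^3/4$. Since $0\le\Phi\le3/2$, there are at most $T$ rounds, and the running time is polynomial.

On the event of Lemma 3, $\theta$ is feasible in every round, because $H$ consists of candidates. Thus $\|w-\theta\|_{\rm sp}\le2\sigma$ and
$$\|w\|_1\le\Phi(\theta)+\sigma^3/4\le\|\theta\|_1+2\sigma .$$
This is (a). The stopping rule and Lemma 3 give (c) and (d).

For (b), fix a round and condition on the data and all earlier rounds. Put $\kappa=\max(L_w(r),\sigma)$. If $\|w\|_1<2\kappa$, every classifier satisfies (b). Otherwise consider $N=\lfloor\|w\|_1/(2\kappa)\rfloor$, which satisfies $1\le N\le N_0$ and $N\ge\|w\|_1/(4\kappa)$.

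A sampled label disagrees with $r$ with probability at most $\kappa/\|w\|_1$. So with probability at least $1/2$, all $N$ labels agree with $r$. Given this event, the sample is i.i.d. from the sampling distribution conditioned on agreement with $r$. By Assumption 1, with conditional probability at least $1/2$ the output $h'$ then satisfies
$$L_w(h')\le\kappa+\|w\|_1\,d/N\le5d\kappa .$$
All $J$ independent trials fail with probability at most $(3/4)^J\le e^{-5\ell}$. A union bound over the $T\le n^2$ rounds gives failure probability at most $\delta/8$. ∎

## 6 Computational Lower Bounds

We now show that the dependence on the degree is necessary. The lower bounds allow the learner to output any classifier that can be evaluated in polynomial time.

A distribution of $(x,z)\in\mathbb R^p\times\{-1,1\}$ is an *$\eta$-Massart halfspace* if some halfspace $f$ satisfies $\eta(x):=P[z\ne f(x)\mid x]\le\eta$ for all $x$. By the *LWE assumption* we mean the subexponential hardness of Learning with Errors, as stated in Assumption 2.4 of Diakonikolas, Kane, Manurangsi and Ren (2022).

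**Fact 1** (Diakonikolas et al. 2022, Theorems 1.2 and 3.2). *Under the LWE assumption, for every sufficiently small constant $\eta>0$, no polynomial-time algorithm learns $\eta$-Massart halfspaces from i.i.d. examples to error $c_0\eta$, where $c_0>0$ is a constant. This holds even when $P[z\neq f(x)]=o(1)$ as $p\to\infty$.*

To contradict Fact 1, it suffices to find, with probability at least $1/2$, a classifier that disagrees with $f$ on mass $o(1)$. Repetition and validation then raise the success probability. After appending a constant coordinate and lowering the threshold slightly, we may assume that $f(x)=\operatorname{sgn}(v\cdot x)$ and $v\cdot x\ne0$ on the support.

In both theorems below, $\alpha,c>0$ are arbitrary constants. The graphs $G_p$ form any polynomial-time constructible sequence with $n\le p^c$ vertices and maximum degree $\Delta\ge1$. A learner *attains* a bound if its excess risk meets the bound with probability at least $2/3$, for all large $p$.

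**Theorem 2 (linear ranking).** *Under the LWE assumption, no polynomial-time learner on $G_p$ attains excess risk $p^{-\alpha}\Delta^{-1/2}$ for all distributions on $\mathbb R^p$ that have a linear ranker as a Bayes rule. This holds even if $\theta(x,x')=-\theta(x',x)$ for all $x,x'$.*

**Theorem 3 (dependence on $\beta$).** *Fix $\beta\ge2$. There are hypothesis sets satisfying Assumption 1 with $d=O(p\log n)$ for which the following holds under the LWE assumption. No polynomial-time learner on $G_p$ attains excess risk $p^{-\alpha}\Delta^{-1/\beta}$ for all distributions that satisfy Assumption 2 with parameters $(1,\beta)$ and have a Bayes rule in the set.*

The natural reduction gives an object $x$ many weak labels, all biased towards its noisy label $z$. When $z\ne f(x)$, this bias has the wrong sign, so the data seem to violate the promise on the Bayes rule. The next lemma shows that they are nevertheless close in distribution to data in which *every* bias has the right sign. The proof uses moment matching, a standard tool for statistical lower bounds (Cai and Low 2011), which Aiyer and Shao (2026) also apply to repeated comparisons.

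**Lemma 4 (simulation).** *For each integer $k\ge1$ there are $\eta_k>0$ and distributions $\nu_\eta$ on $\{1,\dots,k+1\}$, affine in $\eta\in[0,\eta_k]$, with the following property. Let $f\in\{-1,1\}$, $t\ge1$, $\tau\in(0,1/2]$ and $\gamma=\tau/((k+1)\sqrt t)$. Consider two ways of generating $t'\le t$ signs.*

- *Real: draw $U\sim\nu_\eta$, then draw independent signs with mean $f\gamma U$.*
- *Simulated: let $z=-f$ with probability $\eta$ and $z=f$ otherwise. Draw $U_0$ uniformly from $\{1,\dots,k+1\}$, then draw independent signs with mean $z\gamma U_0$.*

*The two laws of the signs are within total variation distance $2\tau^{k+1}$.*

*Proof.* Let $\varphi_1,\dots,\varphi_{k+1}$ be the Lagrange basis polynomials for the nodes $1,\dots,k+1$, and set
$$\nu_\eta(j)=\frac{1-\eta}{k+1}+\eta\,\mathbb E\varphi_j(-U_0).$$
These numbers are nonnegative when $\eta$ is at most some $\eta_k>0$. For every polynomial $q$ of degree at most $k$, interpolation gives
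$$\sum_j\nu_\eta(j)q(j)=(1-\eta)\,\mathbb Eq(U_0)+\eta\,\mathbb Eq(-U_0).$$
Taking $q=1$ shows that $\nu_\eta$ is a distribution. Taking monomials shows that $f\gamma U$ and $z\gamma U_0$ have the same first $k$ moments.

Signs $y_1,\dots,y_{t'}$ that are independent given a random mean $\mu$ have density
$$\mathbb E\prod_i(1+\mu y_i)=\sum_j\mathbb E[\mu^j]\,e_j(y)$$
with respect to the uniform law. The elementary symmetric polynomials $e_j$ are orthogonal under that law, with squared norms $\binom{t'}j\le t^j$. In both experiments $|\mu|\le\tau/\sqrt t$. So the squared $L_2$ distance between the two densities is at most $4\sum_{j>k}\tau^{2j}\le16\tau^{2k+2}$. The total variation distance is at most half the $L_2$ distance. ∎

*Proof of Theorem 2.* Suppose that such a learner exists. Apply Lemma 4 with
$$t=\Delta,\qquad\tau=p^{-\alpha/2},\qquad k=\lceil2(c+1)/\alpha\rceil .$$
Take a small constant $\eta\le\eta_k$ and an $\eta$-Massart halfspace on $\mathbb R^{p-1}$, with $f(x)=\operatorname{sgn}(v\cdot x)$. Put $B=pn^2$.

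*Real instances.* With probability $1/2$, an object is the *anchor* $0\in\mathbb R^p$. Otherwise it is an *item* $(x,\lambda)$, where $x$ follows the Massart marginal and the tag $\lambda$ is independent and uniform on $\{1,\dots,B\}$. For $\zeta\in(0,1)^B$, let $U(x,\lambda)$ be the $\zeta_\lambda$-quantile of $\nu_{\eta(x)}$. Define
$$\theta\big((x,\lambda),0\big)=-\theta\big(0,(x,\lambda)\big)=f(x)\,\gamma\,U(x,\lambda),$$
and let $\theta=0$ on all other pairs.

For every $\zeta$, the linear ranker with weight vector $(v,0)$ is a Bayes rule. Since $U\ge1$, every classifier $h$ satisfies
$$\Lambda(h)\ge\frac\gamma4\,P\big[h((x,\lambda),0)\ne f(x)\big].$$
So with probability at least $2/3$, the learner's output satisfies
$$P\big[h((x,\lambda),0)\ne f(x)\big]\le4(k+1)p^{-\alpha/2}. \tag{5}$$
Condition (5) does not involve $\zeta$. It therefore also holds with probability at least $2/3$ when $\zeta$ is drawn uniformly.

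*Simulation.* Generate the objects as above, using a fresh Massart example $(x,z)$ for each item. For each item draw $U_0$. Give the edges between this item and anchors independent labels, with mean $z\gamma U_0$ if the edge points to the anchor and $-z\gamma U_0$ otherwise. Give all other edges uniform labels. This takes polynomial time and uses neither $f$ nor $\eta(\cdot)$.

*Comparison.* The features have the same law in both cases, and two items share a tag with probability at most $1/p$. Condition on features with distinct tags. Each item–anchor edge belongs to exactly one item, so these edges split into at most $n$ blocks of size at most $\Delta$.

In the real data with uniform $\zeta$, distinct tags make the blocks independent. In the simulated data, the blocks are independent because the Massart examples are. Up to the fixed signs from the orientations, each block follows the corresponding experiment of Lemma 4. The total variation distance between the two data sets is thus at most
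$$1/p+2n\tau^{k+1}\le3/p .$$

Hence (5) holds on simulated data with probability at least $2/3-3/p$. Draw one uniform tag $\lambda$ and output $x\mapsto h((x,\lambda),0)$. By Markov's inequality, with probability $2/3-o(1)$ this classifier disagrees with $f$ on mass $o(1)$. This contradicts Fact 1. ∎

Theorem 3 follows from a variant of this reduction, given in Appendix B.

## 7 Discussion

The negative statements in this section are conditional on the LWE assumption.

### 7.1 Complete Graphs

On the complete graph, Corollary 1 gives excess risk $\widetilde O(p/\sqrt n)$ for linear ranking. No polynomial-time learner attains $p^{a}n^{-1/2-\epsilon}$, for any constants $a,\epsilon>0$. Indeed, for $n=\lceil p^{(a+1)/\epsilon}\rceil$ this bound is at most $p^{-1}\Delta^{-1/2}$, which Theorem 2 excludes. So the universal fast rate $1/n$ is out of reach for efficient learners, and the best exponent they can attain is $1/2$.

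The same holds for graph reconstruction with the symmetric rules $\operatorname{sgn}(v\cdot(x+x'))$. The sets $A_x$ are again nested, and the proof of Theorem 2 applies with $\theta$ made symmetric.

### 7.2 Independent Examples

For a matching, $\Delta=1$. By Theorem 2, no polynomial number of independent comparisons lets an efficient learner reach excess risk $p^{-\alpha}$. By Corollary 1, all comparisons among $\widetilde O(p^2/\epsilon^2)$ objects suffice for excess risk $\epsilon$. The same number of labels can thus give an intractable problem when they are independent and a tractable one when they overlap.

**Example 4.** Let $G$ be a clique on $D+1$ vertices together with $M\gg D^2$ disjoint edges, where $M$ is polynomial in $p$. ERM on the disjoint edges alone has rate $M^{-1/2}$, so the clique is statistically dispensable. Algorithm 1 uses only the clique and has rate $D^{-1/2}$. By Theorem 2, no efficient learner improves this exponent by using the disjoint edges.

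## 8 Conclusion

We have shown that sufficiently many overlaps between examples reduce learning under arbitrary label noise to noise-free learning in polynomial time. For linear ranking on regular graphs, the efficient rate is $D^{-1/2}$ up to logarithmic and dimension factors, and its exponent is optimal under the LWE assumption.

Three questions remain open. We have not determined the best dependence on the dimension. For $\beta>1$, we only place the optimal exponent between $1/(1+\beta)$ and $\min(1/2,1/\beta)$. Finally, our upper and lower bounds do not match on graphs whose maximum degree far exceeds their degeneracy.

## Appendix

Section A records a concentration inequality for sums over edges. Section B contains the proofs omitted from Sections 4–6.

### A Janson's Decomposition

The following lemma is a standard application of the method of Janson (2004).

**Lemma 5.** *Let $g:\mathcal X^2\to[0,1]$ be a fixed function with $\mu=\mathbb Eg(X_1,X_2)$. Let $s>0$, and let $F\subseteq E$ be a fixed set with $|F|\ge m/2$. Each of the following holds with probability at least $1-e^{-s}$:*
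$$\text{(i)}\quad\frac1m\sum_{e\in E}g_e\le2\mu+\frac{4s}D,\qquad\qquad\text{(ii)}\quad\mu\le\frac4m\sum_{e\in F}g_e+\frac{16s}D .$$

*Proof.* Greedy coloring splits $F$ into $\chi=2\max_i\deg(i)$ matchings, some possibly empty. By (1), $\chi\le4m/D$. The variables $g_e$ are independent within each matching, so Hölder's inequality gives
$$\mathbb E\exp\Big(\pm\frac1\chi\sum_{e\in F}g_e\Big)\le\big(\mathbb Ee^{\pm g}\big)^{|F|/\chi}\le\exp\big((e^{\pm1}-1)\mu|F|/\chi\big).$$
We have $e-1\le2$ and $1-e^{-1}\ge1/2$. By Markov's inequality, each of
$$\sum_{e\in F}g_e\le2\mu|F|+\chi s,\qquad\sum_{e\in F}g_e\ge\mu|F|/2-\chi s$$
holds with probability at least $1-e^{-s}$. The first, with $F=E$, gives (i). The second gives (ii). ∎

### B Technical Proofs

#### B.1 Proof Omitted in Section 4

*Proof of Lemma 1.* Suppose that $g(x,x')=u(x)\cdot v(x')$ for maps $u,v$ into a Euclidean space, with $|u(x)|=1$ for all $x$. Apply Definition 2 to each coordinate, then use the Cauchy–Schwarz inequality and $\sum_i\deg(i)=2m$. This gives
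$$|\langle a,g\rangle|\le2\|a\|_{\rm sp}\Big(\frac1{2m}\sum_j\deg(j)\,|v(X_j)|^2\Big)^{1/2}. \tag{6}$$

Let $\epsilon=\sigma$ if $\beta\le1$, and $\epsilon=\sigma^{2/(1+\beta)}$ otherwise. Put $k_0=\lceil\log_2(1/\epsilon)\rceil$, so that $\sigma/2\le2^{-k_0}\le\epsilon$ and $k_0+1\le n$.

For $k=0,\dots,k_0$, let $S_k$ be the set of centers of a $\rho_r$-cover of radius $2^{-k}$, with $|S_k|\le K2^{k\beta}$ and $S_0=\{x_0\}$. For $k\ge1$, give each $y\in S_k$ a parent $y^-\in S_{k-1}$ within distance $2^{1-k}$. Let $\pi_{k_0}(x)$ be the first nearest point to $x$ in $S_{k_0}$, and let $\pi_{k-1}(x)$ be the parent of $\pi_k(x)$. Then
$$r(x,x')=r(x_0,x')+\sum_{k=1}^{k_0}u_k(x)\cdot v_k(x')+\big[r(x,x')-r(\pi_{k_0}(x),x')\big]. \tag{7}$$
Here $u_k(x)\in\mathbb R^{S_k}$ is the basis vector indexed by $\pi_k(x)$, and
$$v_k(x')=\big(r(y,x')-r(y^-,x')\big)_{y\in S_k}.$$

The function $(|v_k(x)|^2+|v_k(x')|^2)/(8|S_k|)$ takes values in $[0,1]$ and has mean at most $2^{1-k}$. The indicator that the last term of (7) is nonzero has mean at most $2^{-k_0}$. Apply Lemma 5(i) with $s=4\ell$ to these $k_0+1$ functions, noting that $16\ell/D\le\sigma/2\le2^{-k_0}$. With probability at least $1-ne^{-4\ell}\ge1-\delta/8$, we have
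$$\frac1{2m}\sum_j\deg(j)\,|v_k(X_j)|^2\le20\,|S_k|\,2^{-k}\qquad(1\le k\le k_0),$$
and the last term of (7) is nonzero on at most $3\epsilon m$ edges.

On this event, let $\|a\|_\infty\le2$ and $\|a\|_{\rm sp}\le2\sigma$. The last term of (7) contributes at most $12\epsilon$ to $|\langle a,r\rangle|$. Bounding the other terms by (6), we get
$$|\langle a,r\rangle|\le12\epsilon+18\sqrt K\,\sigma\sum_{k=0}^{k_0}2^{k(\beta-1)/2}.$$
Up to a constant depending on $\beta$, the sum is at most $1$ if $\beta<1$, at most $\log(1/\sigma)$ if $\beta=1$, and at most $\epsilon^{-(\beta-1)/2}$ if $\beta>1$. The choice of $\epsilon$ gives the claim in each case. ∎

#### B.2 Proof Omitted in Section 5

*Proof of Lemma 3.* We show that each of the three claims fails with probability at most $\delta/8$.

*Spectral norm.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). It concerns independent centered $n\times n$ matrices $Z_e$ of norm at most $b$, such that $\sum_e\mathbb EZ_eZ_e^\top$ and $\sum_e\mathbb EZ_e^\top Z_e$ have norm at most $v$. It states that
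$$P\Big[\Big\|\sum_eZ_e\Big\|\ge\sigma\Big]\le2n\exp\Big(-\frac{\sigma^2}{2v+2b\sigma/3}\Big).$$
Condition on the features. For $e=(i,j)$, let $Z_e$ have the single entry $(Y_e-\theta_e)/\sqrt{\deg(i)\deg(j)}$ in position $(i,j)$. We may take $b=2/D$. Both variance matrices are diagonal with entries at most $1/D$, so we may take $v=1/D$. The probability is at most $2n\exp(-3D\sigma^2/8)\le2ne^{-37\ell}\le\delta/8$.

*Correlation with the noise.* A candidate is indexed by a pair $(t,j)$ and a sequence of at most $N_0$ signed edges. There are at most $2TJ(2m)^{N_0}$ indices. Using $T\le n^2$, $2m\le n^2$ and $\log(2J)\le4\ell$, the logarithm of this number is at most
$$6\ell+2\ell/\sigma\le5\ell/\sigma .$$
Given the features and the seeds, each index determines a classifier that does not depend on $Y$. By Hoeffding's inequality and a union bound, the second claim fails with probability at most $2\exp(5\ell/\sigma-m\sigma^2/2)$. By (1), $m\sigma^2/2\ge25D\ell$, and $1/\sigma\le D$. So this probability is at most $2e^{-20\ell}\le\delta/8$.

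*Excess risk.* Fix an index. Condition on the seeds and on the features of the at most $2N_0$ endpoints of its edges. This fixes the candidate $h$. By (1), these vertices meet at most $4N_0m/D\le m/2$ edges. Let $F$ consist of all other edges. The features of their endpoints are still i.i.d.

Apply Lemma 5(ii) to $g=|\theta|\,\mathbf 1\{h\theta<0\}$ with $s=7\ell/\sigma$. Since $g\ge0$, with probability at least $1-e^{-s}$ we have
$$\Lambda(h)\le4L_\theta(h)+\frac{112\,\ell}{\sigma D}\le4L_\theta(h)+2\sigma .$$
A union bound over the indices gives failure probability at most $e^{-2\ell/\sigma}\le e^{-4\ell}\le\delta/8$. ∎

#### B.3 Proof Omitted in Section 6

*Proof of Theorem 3.* Put $B=pn^2$. There are three kinds of objects: a null object, anchors $a\in\{1,\dots,\Delta\}$, and items $(\mathbf x,\lambda)$. In an item, $\mathbf x=(x^1,\dots,x^\Delta)\in(\mathbb R^p)^\Delta$ and $\lambda\in\{1,\dots,B\}$. The hypothesis set consists of the rules
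$$r_v\big(a,(\mathbf x,\lambda)\big)=\operatorname{sgn}(v\cdot x^a),\qquad v\in\mathbb R^p,$$
with $r_v=1$ on all other ordered pairs. Linear programming gives Assumption 1 with $d=O(p\log n)$.

Apply Lemma 4 with
$$t=\lceil\log_2(pn^2)\rceil,\qquad\tau=p^{-\alpha/2},\qquad k=\lceil2(2c+1)/\alpha\rceil .$$
Take an $\eta$-Massart halfspace $f(x)=\operatorname{sgn}(v\cdot x)$ on $\mathbb R^p$, for a small constant $\eta\le\eta_k$. An object is a uniform anchor with probability $1/2$, an item with probability $q=\Delta^{-1/\beta}/2$, and null otherwise. An item consists of $\Delta$ independent points from the Massart marginal and an independent uniform tag.

For any rule in the set, every object is within distance $q$ of the null object, so one ball suffices when $\epsilon\ge q$. All items are at distance zero from the null object. So when $\epsilon<q$, it is enough to use $\Delta+1\le q^{-\beta}\le\epsilon^{-\beta}$ balls. Thus Assumption 2 holds with parameters $(1,\beta)$.

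For $\zeta\in(0,1)^{B\times\Delta}$, put $\theta(a,(\mathbf x,\lambda))=f(x^a)\,\gamma\,U$, where $U$ is the $\zeta_{\lambda,a}$-quantile of $\nu_{\eta(x^a)}$. Let $\theta=0$ elsewhere. Then $r_v$ is a Bayes rule, and
$$\Lambda(h)\ge\frac{q\gamma}2\,P\big[h(a,(\mathbf x,\lambda))\ne f(x^a)\big].$$
Excess risk at most $p^{-\alpha}\Delta^{-1/\beta}$ therefore implies
$$P\big[h(a,(\mathbf x,\lambda))\ne f(x^a)\big]\le4(k+1)\sqrt t\,p^{-\alpha/2}=o(1). \tag{8}$$

A *block* consists of the edges that point to one item from anchors of one value $a$. There are at most $n^2$ choices of a vertex and a value. For each choice, the block has at least $t$ edges with probability at most $\binom\Delta t(2\Delta)^{-t}\le2^{-t}$. So, except with probability $2/p$, all blocks have at most $t$ edges and all tags are distinct.

Simulate each block as in Lemma 4, using the Massart label of the corresponding point $x^a$, and give all other edges uniform labels. As in the proof of Theorem 2, the simulated data are within total variation distance
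$$2/p+2n^2\tau^{k+1}\le4/p$$
of the real data with uniform $\zeta$. A learner attaining the stated bound thus satisfies (8) on simulated data with probability $2/3-o(1)$.

Finally, draw $a$, $\lambda$ and the points $x^{a'}$ for $a'\ne a$ once at random, and output the classifier $x^a\mapsto h(a,(\mathbf x,\lambda))$. By Markov's inequality, with probability $2/3-o(1)$ it disagrees with $f$ on mass $o(1)$. This contradicts Fact 1. ∎
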